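\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\ite}{if}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Valued Constraint Satisfaction with Nested Piecewise Linear Cost Functions in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodirsky, Mamino, and Viola showed that a sum of piecewise linear cost functions in a fixed number of variables can be minimised in polynomial time if the input lists all linear pieces. We extend their theorem to cost functions given by terms of arbitrary depth, built from sums, rational multiples, maxima, minima, and case distinctions. For $d$ variables and input size $N$, we compute the infimum and test whether it is attained in time $N^{O(d)}$. We also classify all extensions of this language by finitely many continuous piecewise linear operations. Each is polynomial, or quasi-polynomial but not polynomial unless $\mathrm{FPT}=\mathrm{W}[1]$, or NP-hard.
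\end{abstract}

\section{Introduction}

A \emph{valued constraint satisfaction problem} (\emph{VCSP}) asks for the least total cost that a collection of cost functions can take on a common set of variables. Over finite domains, it is known exactly which sets of cost functions make this problem tractable \cite{Bulatov,KKR,KO,Zhuk}. Over the rationals, a basic class is that of the \emph{piecewise linear} (\emph{PL}) cost functions. Its VCSP is NP-hard. However, Bodirsky, Mamino, and Viola \cite[Theorem 3.1]{BMV} proved that if the number of variables is fixed, then polynomial time suffices to find the infimum and to decide whether it is attained.

Their theorem assumes that each cost function is given as a list of polyhedral sets, with an affine function on each. All relevant hyperplanes then appear in the input, and one can go through their arrangement. PL functions are often specified in another way, by nested expressions such as
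\[
\max\bigl(x_1,\;x_2-3\min(x_1+1,\;x_3+\max(0,x_1-x_2))\bigr).
\]
Here the hyperplane on which an outer maximum switches depends on the choices made further inside. There are exponentially many candidates for it, even in fixed dimension.

In this paper, we prove that the theorem remains true for such expressions, without any bound on their depth. We allow case distinctions and infinite costs, so the instances of \cite{BMV} are a special case. The running time is $N^{O(d)}$, where $N$ is the input size and $d$ is the number of variables (Theorem~\ref{thm:main}). We then determine which continuous PL operations can be added to the language (Theorem~\ref{thm:class}). For example, adding the median of three numbers preserves polynomial time. Adding $u\mapsto\max(u,2u)$ as a unary operation leads to a quasi-polynomial problem that is not polynomial unless $\mathrm{FPT}=\mathrm{W}[1]$. Adding the absolute value makes the problem NP-hard. Both hardness results need only one variable.

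The closest earlier results restrict either the depth or the dimension. Counting linear regions layer by layer, as is done for neural networks \cite{Raghu}, gives the bound $N^{O(dh)}$ for depth $h$. This is polynomial for fixed depth, which is also the setting of Ye's recent stationarity tests for expression trees \cite{Ye}, but it is only quasi-polynomial for balanced expressions. For one variable, polynomial bounds follow from the work of Hrube\v{s} and Yehudayoff \cite{HY} for expressions in $\max$ and $+$, and were proved by Fern\'andez-Baca and Slutzki \cite{FS} for parametric problems of bounded treewidth. We obtain polynomial bounds in both settings for every fixed number of variables. To our knowledge, these are new.

Several of our tools are borrowed. Proposition~\ref{prop:overlay} is a version, for arbitrary convex partitions, of an inequality of Weibel for Minkowski sums \cite{Weibel} (see also \cite{MRZ}). We prove it by the lexicographic argument familiar from the fractional Helly theorem \cite[Section 8.1]{Matousek}. The balanced splitting of expressions goes back to Brent \cite{Brent} and to Miller and Reif \cite{MR}. Iterating a sawtooth function is a standard way to produce many oscillations \cite{Telgarsky}. The main new step is to apply the inequality recursively to $d$ subexpressions at a time (Proposition~\ref{prop:height}). One level of nesting then costs a factor $2^{O(d)}$ in place of $N^{O(d)}$.

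\section{Preliminaries}

Throughout, $d\geq1$, logarithms are binary, and affine functions have rational coefficients.

\begin{definition}
A \emph{polyhedral set} is a subset of $\Q^d$ defined by finitely many weak or strict linear inequalities. The \emph{faces} of a list of affine functions are the non-empty sets obtained by prescribing the sign ($-$, $0$, or $+$) of each function. A \emph{partition} always means a partition of $\Q^d$ into finitely many non-empty polyhedral sets, its \emph{cells}. The \emph{overlay} $\mathcal P_1\wedge\dots\wedge\mathcal P_m$ of partitions consists of the non-empty sets $C_1\cap\dots\cap C_m$ with $C_i\in\mathcal P_i$.
\end{definition}

\begin{definition}
A \emph{PL operation} is a function $\omega\colon\Q^r\to\Q$ that is affine on each face of some finite list of affine functions. The \emph{basic operations} are $u+v$, $\max(u,v)$, $\min(u,v)$, the maps $u\mapsto\lambda u+\mu$ with $\lambda,\mu\in\Q$, and
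\[
\ite(u,v,w)=\begin{cases}v&\text{if }u\leq0,\\ w&\text{otherwise.}\end{cases}
\]
Let $\Omega$ be a finite set of PL operations. An \emph{$\Omega$-term} is a rooted ordered tree whose leaves are variables or rational constants, and whose inner nodes are basic operations or operations from $\Omega$. Numbers are written in binary. We use the same symbol for a term and for the function it computes.
\end{definition}

\begin{definition}
An instance of $\vcsp(\Omega)$ is a sum $f_1+\dots+f_n$ of cost functions in the variables $x=(x_1,\dots,x_d)$. Each $f_i$ is given by two $\Omega$-terms $s_i,t_i$, and
\[
f_i(x)=\begin{cases}t_i(x)&\text{if }s_i(x)\leq0,\\ +\infty&\text{otherwise.}\end{cases}
\]
The task is to compute the infimum of the sum over $\Q^d$, which lies in $\Q\cup\{\pm\infty\}$, and, if it is finite, to decide whether it is attained. We write $N\geq2$ for the bit size of the instance.
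\end{definition}

The problem of \cite{BMV} is contained in $\vcsp(\emptyset)$. To see this, let $f$ be equal to the affine function $a_l$ on $C_l$, for pairwise disjoint polyhedral sets $C_l$, and to $+\infty$ elsewhere. Encode an inequality $p\leq0$ by $\ite(p,0,1)$, an inequality $p<0$ by $\ite(-p,1,0)$, and an equation by two inequalities. Let $\chi_l$ be the maximum of these terms over the constraints of $C_l$. Then $s=\min_l\chi_l$ and $t=\sum_l\ite(\chi_l,a_l,0)$ represent $f$, and have polynomial size.

The complexity of $\vcsp(\Omega)$ will be governed by the way a term depends on one of its subterms.

\begin{definition}
A \emph{section} of an operation is a unary function obtained by fixing all arguments but one to rational values. A \emph{breakpoint} of a unary PL operation is a point that has no neighbourhood on which the operation is affine. The maximal open intervals without breakpoints are its \emph{pieces}, and a piece is \emph{sloped} if the operation is not constant on it. A \emph{clamp} is a continuous unary PL operation with at most one sloped piece.

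We let $\beta_\Omega(n)$ be the least integer $\beta\geq2$ such that every composition of at most $n$ sections of basic operations or operations from $\Omega$ has at most $\beta$ breakpoints.
\end{definition}

The number $\beta_\Omega(n)$ exists because the number of breakpoints of a single section is bounded in terms of $\Omega$. A clamp is monotone and has at most two breakpoints. Here and below, \emph{monotone} means non-decreasing or non-increasing.

We use two standard facts. First, a list of $k$ affine functions on $\Q^d$ has at most
\begin{equation}\label{eq:faces}
\sum_{i=0}^d2^i\binom ki
\end{equation}
faces (see, e.g., \cite[Section 3]{BMV}). Second, linear programs can be solved in polynomial time \cite{Khachiyan}. By maximising a common slack in the strict inequalities, we can therefore test whether a polyhedral set is empty, and find a point in it if it is not. The infimum of an affine function on a non-empty polyhedral set is the value of the linear program in which all inequalities are made weak.

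\begin{lemma}[Helly's Theorem, see \cite{Matousek}]\label{lem:helly}
If a finite family of at least $d+1$ convex subsets of $\R^d$ has empty intersection, then some $d+1$ of its members have empty intersection.
\end{lemma}

\begin{proposition}\label{prop:overlay}
Let $\mathcal P_1,\dots,\mathcal P_m$ be partitions of $\Q^d$, with $m\geq d$. Then
\[
|\mathcal P_1\wedge\dots\wedge\mathcal P_m|\;\leq\sum_{I\subseteq\{1,\dots,m\},\ |I|=d}\Bigl|\bigwedge_{i\in I}\mathcal P_i\Bigr|.
\]
\end{proposition}

\begin{proof}
Let $W$ consist of one point from each cell of the overlay. For $C\in\mathcal P_i$, let $\widehat C$ be the convex hull of $C\cap W$ in $\R^d$. Distinct cells $C,C'$ of $\mathcal P_i$ have disjoint hulls. Otherwise, a rational linear system would be solvable over $\R$, hence over $\Q$, and some rational convex combination of points of $C$ would equal one of points of $C'$. That point would lie in $C\cap C'$.

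Consider a cell $C_1\cap\dots\cap C_m$ of the overlay. The set $\widehat C_1\cap\dots\cap\widehat C_m$ is compact and non-empty, so it has a lexicographically least point $v$. The set $B$ of all points of $\R^d$ that are lexicographically smaller than $v$ is convex, and $B\cap\widehat C_1\cap\dots\cap\widehat C_m=\emptyset$. By Lemma~\ref{lem:helly}, some $d+1$ of these sets have empty intersection, and $B$ must be one of them. Hence $v$ is the least point of $\bigcap_{i\in I}\widehat C_i$ for some $I$ of size $d$.

Assign to the cell the pair $(I,\bigcap_{i\in I}C_i)$. This pair determines the $C_i$ with $i\in I$, and therefore $v$. In turn, each $C_j$ with $1\leq j\leq m$ is the only cell of $\mathcal P_j$ whose hull contains $v$. So the assignment is injective.
\end{proof}

\section{Nested PL VCSPs with Fixed Number of Variables}

This section is devoted to the following theorem. Unless stated otherwise, the constants in the $O$-notation depend only on $\Omega$.

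\begin{theorem}\label{thm:main}
For every finite set $\Omega$ of PL operations, $\vcsp(\Omega)$ can be solved in time
\[N^{O(d\log\beta_\Omega(N))}.\]
If all sections of the operations in $\Omega$ are clamps, and in particular if $\Omega=\emptyset$, the time is $N^{O(d)}$. If all these sections are monotone, it is $N^{O(d\log N)}$.
\end{theorem}

The algorithm builds partitions by forming overlays and by cutting. To \emph{cut} a polyhedral set by a list of affine functions is to replace it by its non-empty intersections with the faces of the list.

\begin{definition}
Let $K\geq1$ be an integer. The partition $\{\Q^d\}$ has \emph{$K$-height} $0$. A partition has \emph{$K$-height at most $h+1$} if it arises from the overlay of two partitions of $K$-height at most $h$ by cutting each cell by a list of at most $K$ affine functions. The list may depend on the cell, and it may be empty.
\end{definition}

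\begin{proposition}\label{prop:height}
A partition of $\Q^d$ of $K$-height at most $h$ has at most $(24K)^{dh}$ cells.
\end{proposition}

\begin{proof}
We show by induction on $h$ that the bound holds for the overlay of any $d$ such partitions, not necessarily distinct. The case $h=0$ is clear.

For $1\leq i\leq d$, let $\mathcal P_i$ arise by cutting from $\mathcal A_i\wedge\mathcal B_i$, where $\mathcal A_i$ and $\mathcal B_i$ have $K$-height at most $h$. Let $\mathcal R$ be the overlay of the $2d$ partitions $\mathcal A_i,\mathcal B_i$. By Proposition~\ref{prop:overlay} and the inductive hypothesis,
\[
|\mathcal R|\leq\binom{2d}{d}(24K)^{dh}\leq4^d(24K)^{dh}.
\]
A cell $R\in\mathcal R$ lies in one cell of each $\mathcal A_i\wedge\mathcal B_i$. The cells of $\mathcal P_1\wedge\dots\wedge\mathcal P_d$ inside $R$ are therefore obtained by cutting $R$ by at most $dK$ functions. By (\ref{eq:faces}) and the inequality $\sum_{i\leq d}\binom ki\leq(ek/d)^d$ for $k\geq d$, there are at most $2^d(eK)^d\leq(6K)^d$ of them. Multiplying the two bounds gives $(24K)^{d(h+1)}$.
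\end{proof}

To keep the height logarithmic, we split terms in the middle. The upper part of a split term has one additional argument $y$, which we treat symbolically.

\begin{definition}
Let $F\colon\Q^d\times\Q\to\Q$, and let $R\subseteq\Q^d$ be a non-empty polyhedral set. Let $\theta_1,\dots,\theta_m$, with $m\geq0$, be affine functions such that $\theta_1<\dots<\theta_m$ on $R$. They divide $R\times\Q$ into the $2m+1$ \emph{layers}
\[
y<\theta_1(x),\quad y=\theta_1(x),\quad\theta_1(x)<y<\theta_2(x),\quad\dots,\quad y>\theta_m(x).
\]
A \emph{description} of $F$ over $R$ consists of such $\theta_j$ and of affine functions $\alpha_0,\dots,\alpha_{2m}$ of $(x,y)$ that agree with $F$ on the respective layers. It is \emph{reduced} if $\theta_j(x)$ is a breakpoint of $F(x,\cdot)$ for all $j$ and all $x\in R$. A \emph{table} for $F$ is a partition together with a reduced description of $F$ over each cell.
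\end{definition}

\begin{lemma}\label{lem:reduce}
Let $p_1,\dots,p_k$ be affine functions of $(x,y)$, and suppose that $F$ is affine on the intersection of $R\times\Q$ with each of their faces. Then two rounds of cutting, by lists of at most $2k^2$ functions, divide $R$ into sets over which $F$ has reduced descriptions.
\end{lemma}

\begin{proof}
Each $p_i$ is either independent of $y$ or a non-zero multiple of $y-\theta_i(x)$ for an affine $\theta_i$. Cut $R$ by the $p_i$ of the first kind and by the differences $\theta_i-\theta_j$. On each resulting set the order of the $\theta_i$ is fixed. Keep one function from each group of equal ones. Every layer now lies in a single face of $p_1,\dots,p_k$, so we have a description.

Let $\theta$ be one of the functions kept, and let $\alpha^-,\alpha^0,\alpha^+$ be the affine functions of the layers directly below, on, and directly above its graph. Then $F(x,\cdot)$ is affine near $\theta(x)$ if, and only if, $\alpha^-$ and $\alpha^+$ have the same coefficient of $y$ and both of
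\[
\alpha^-(x,\theta(x))-\alpha^0(x,\theta(x)),\qquad\alpha^+(x,\theta(x))-\alpha^0(x,\theta(x))
\]
vanish. Cut by these affine functions of $x$; there are at most $2k$ of them. On each resulting set, $\theta(x)$ is a breakpoint either for all $x$ or for none. In the latter case, delete $\theta$ and use $\alpha^-$ on the union of the three layers. After all deletions the description is reduced.
\end{proof}

\begin{lemma}\label{lem:beta}
If all sections of the operations in $\Omega$ are clamps, then $\beta_\Omega(n)=2$. If they are all monotone, then $\beta_\Omega(n)=O(n)$.
\end{lemma}

\begin{proof}
Call a unary PL operation a \emph{step} if it is constant on some open or closed half-line and also constant on its complement. Every section of a basic operation is a clamp or a step. For the first claim it suffices to show that the class of clamps and steps is closed under composition.

Let $\sigma,\tau$ be in this class. If $\tau$ is a step, then so is $\sigma\circ\tau$. If $\tau$ is a clamp and $\sigma$ is a step, then $\sigma\circ\tau$ is a step, because the preimage of a half-line under $\tau$ is a half-line, empty, or $\Q$. If both are clamps, let $J$ be the set of points in the sloped piece of $\tau$ that are mapped into the sloped piece of $\sigma$. Then $J$ is a possibly empty interval. The continuous function $\sigma\circ\tau$ is affine on $J$ and locally constant at all but finitely many other points, so it is a clamp.

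For the second claim, let $\sigma$ and $\tau$ be monotone. A breakpoint of $\sigma\circ\tau$ that is not a breakpoint of $\tau$ lies in a sloped piece of $\tau$, and $\tau$ maps it to a breakpoint of $\sigma$. Being monotone, $\tau$ is injective on the union of its sloped pieces. So $\sigma\circ\tau$ has at most as many breakpoints as $\sigma$ and $\tau$ together. It is again monotone, and the claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:beta}, we only need to prove the first statement. The objective function is represented by the terms $s=\max_i s_i$ and $t=\sum_it_i$. We may assume that each has at most $N$ nodes. Put $\beta=\beta_\Omega(N)$. We compute tables for $s$ and $t$; the procedure is summarised in Algorithm~\ref{alg}.

In this proof, a \emph{term} has variables from $x$ only. A \emph{context} is like a term, except that exactly one leaf is labelled $y$. A \emph{fragment} is a term or a context, and its \emph{weight} is its number of nodes other than $y$. We regard every fragment as a function of $(x,y)$. If $F$ is a context of weight at most $N$, then $F(x,\cdot)$ is a composition of at most $N$ sections. Hence every reduced description of $F$ has $m\leq\beta$. A reduced description of a term is a single affine function of $x$.

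Tables can be combined in two ways.
\begin{itemize}
\item[(A)] Let $F=\omega(F_1,\dots,F_r)$, where the $F_i$ are terms, except that one of them may be $y$ itself. Overlay the partitions of their tables. Over each cell, all arguments of $\omega$ are affine in $(x,y)$. Substitute them into a fixed list of affine functions on whose faces $\omega$ is affine, and apply Lemma~\ref{lem:reduce} with $k=O(1)$.

\item[(B)] Let $F(x,y)=G(x,H(x,y))$, where $G$ is a context and $H$ is a fragment; we write $F=G[H]$. Overlay the partitions of their tables. Over a cell, consider the functions
\[
y-\theta^H_j(x)\qquad\text{and}\qquad\alpha^H_l(x,y)-\theta^G_i(x)
\]
for all $i,j,l$, where superscripts indicate the description. Their signs determine the layer of $H$ that contains $(x,y)$, and then the layer of $G$ that contains $(x,H(x,y))$. So Lemma~\ref{lem:reduce} applies with $k\leq\beta+(2\beta+1)\beta$.
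\end{itemize}
For a suitable $K=O(\beta^4)$, each construction increases the largest $K$-height of the partitions involved by $O(1)$.

A fragment consisting of one leaf has a table with the partition $\{\Q^d\}$. Any other fragment $F$, of weight $w$, is split as follows.

If $F$ is a term, take a deepest node whose subterm has weight greater than $w/2$. This gives $F=G[\omega(F_1,\dots,F_r)]$, where the context $G$ and the terms $F_i$ have weight at most $w/2$.

If $F$ is a context, consider the inner nodes on the path from the root to $y$. Give each of them a mass equal to one plus the total weight of its subterms off the path. The masses add up to $w$. Take the first node at which their running sum exceeds $w/2$. This gives
\[
F=G\bigl[E[H]\bigr],\qquad E=\omega(F_1,\dots,y,\dots,F_r),
\]
where the contexts $G$ and $H$ have weight at most $w/2$, and the $F_i$ are terms of weight less than $w$.

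In both cases we recursively compute tables for $G$, for the $F_i$, and for $H$ if present, and combine them by (A) and (B). Along each branch of the recursion, the weight is halved at least at every second call. So the recursion has depth $O(\log N)$ and makes $N^{O(1)}$ calls. All partitions that occur have $K$-height $O(\log N)$. By Proposition~\ref{prop:height}, each has at most
\[
(24K)^{O(d\log N)}=N^{O(d\log\beta)}
\]
cells.

Next we bound the work per cell. In (A) and (B), every new coefficient is obtained by $O(1)$ arithmetic operations from coefficients of the given tables, of the operations, or of the input. If these have at most $L\geq N$ bits, the new ones have $O(L)$ bits. After $O(\log N)$ levels, all coefficients thus have $N^{O(1)}$ bits. A cell of a partition of $K$-height $h$ is specified by at most $(2^h-1)K$ sign conditions, which here is at most $N^{O(1)}K$.

An overlay of two partitions is computed by testing all pairs of cells for a common point. A cut is computed as in \cite{BMV}, by adding one function at a time and discarding empty sets. The number of intermediate sets never exceeds the final number. In Lemma~\ref{lem:reduce}, the face that contains a layer is found by evaluating the $p_i$ at one point of the layer. Hence the tables are computed in time $N^{O(d\log\beta)}$.

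Finally, overlay the partitions for $s$ and $t$. On each cell $R$, both terms are affine, so $R'=\{x\in R\mid s(x)\leq0\}$ is polyhedral. The sets $R'$ cover exactly the points of finite cost. The infimum $\val$ is the least of the infima of $t$ on the non-empty sets $R'$, or $+\infty$ if there are none. If $\val$ is finite, it is attained if, and only if, some $R'$ contains a solution of $t(x)=\val$. All of this is decided by linear programming.
\end{proof}

\begin{algorithm}[ht]
\caption{Algorithm for $\vcsp(\Omega)$}\label{alg}
\KwIn{cost functions given by pairs of terms $(s_1,t_1),\dots,(s_n,t_n)$.}
\KwOut{the infimum, and a minimiser if there is one.}
$s:=\max_i s_i$; \ $t:=\sum_i t_i$\;
split $s$ and $t$ recursively into fragments, down to single leaves\;
compute tables for all fragments, from the leaves upwards, by (A) and (B)\;
$\mathcal R:=$ the overlay of the partitions for $s$ and $t$\;
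$\mathcal L:=$ the non-empty sets $\{x\in R\mid s(x)\leq0\}$ with $R\in\mathcal R$\;
$\val:=\min_{R'\in\mathcal L}\inf_{R'}t$ \ ($+\infty$ if $\mathcal L$ is empty)\;
\eIf{$\val$ is finite and $t(a)=\val$ for some $a\in R'\in\mathcal L$}{\Return{$(\val,a)$}\;}{\Return{$(\val,\text{``no minimiser''})$}\;}
\end{algorithm}

The exponent in our bound on the size of tables has to grow linearly with $d$. Indeed, the term $\sum_{i=1}^d\sum_{j=1}^m\max(x_i,j)$ has $O(dm)$ nodes and $(m+1)^d$ different gradients.

The method also applies to shallow expressions with shared subterms. An \emph{$\Omega$-circuit} is defined like an $\Omega$-term, with a directed acyclic graph in place of the tree.

\begin{corollary}\label{cor:circuit}
Let $\Omega$ be any finite set of PL operations. For an $\Omega$-circuit of size $N$ and depth $h$, a table with $2^{O(dh)}$ cells can be computed in time $2^{O(dh)}N^{O(1)}$. Hence the VCSP for cost functions given by $\Omega$-circuits of depth at most $h$ can be solved in time $(2^hN)^{O(d)}$.
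\end{corollary}

\begin{proof}
Apply (A) once at every gate. The partitions have $K$-height $O(h)$ with $K=O(1)$, and the coefficients have $2^{O(h)}N$ bits. For the VCSP, form $s$ and $t$ with balanced trees, which adds $O(\log N)$ to the depth, and finish as above.
\end{proof}

\begin{corollary}\label{cor:tw}
Fix $q$ and $k$. Consider a VCSP instance of size $N$ over a domain with $q$ elements, whose primal graph has treewidth at most $k$, and whose costs are affine functions of $d\leq N$ rational parameters. Then its optimal value, as a function of the parameters, has a table with $N^{O(d)}$ cells that can be computed in time $N^{O(d)}$. The constants depend on $q$ and $k$.
\end{corollary}

\begin{proof}
A binary tree decomposition of width at most $3k+2$ and depth $O(\log N)$ can be found in polynomial time \cite{BH}. Assign every constraint to a bag containing its scope. For each assignment to a bag, the total cost of the constraints of that bag is one affine function, which has a circuit of depth $O(\log N)$. The usual dynamic program combines these functions by $\min$ and $+$, with bounded depth per bag. Apply Corollary~\ref{cor:circuit}.
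\end{proof}

Tables also allow us to change the domain and to admit non-linear leaves.

\begin{corollary}\label{cor:other}
For fixed $d$, the following variants of $\vcsp(\emptyset)$ can be solved in polynomial time:
\begin{enumerate}
\item the variables range over $\mathbb Z$;
\item the variables range over $\R$, the leaves are rational polynomials of fixed degree, and a finite infimum is returned as a real algebraic number.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first variant, scale the constraints of each set $R'$ to integer coefficients and replace $p<0$ by $p\leq-1$. The resulting integer programs have a fixed number of variables, so they can be solved in polynomial time \cite{Lenstra}.

For the second, replace the boundedly many monomials by new variables and compute tables for $s$ and $t$. These remain correct over $\R$, since a Boolean combination of rational linear inequalities that has a real solution also has a rational one. Substituting the monomials back gives a quantifier-free formula of polynomial size for the graph of the objective function in $\R^{d+1}$. In fixed dimension, cylindrical algebraic decomposition \cite{Collins} computes the projection of this graph to the last coordinate in polynomial time. The answer can be read off from the projection.
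\end{proof}

\section{Classification of Continuous Operations}

We now show that, for continuous operations, the hypotheses of Theorem~\ref{thm:main} are the right ones.

\begin{theorem}\label{thm:class}
Let $\Omega$ be a finite set of continuous PL operations, and fix $d\geq1$. For $\vcsp(\Omega)$ with $d$ variables, the following holds.
\begin{enumerate}
\item If all sections of the operations in $\Omega$ are clamps, it can be solved in polynomial time.
\item If all these sections are monotone but one is not a clamp, it can be solved in time $N^{O(d\log N)}$, but not in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$.
\item If one of these sections is not monotone, it is NP-hard.
\end{enumerate}
\end{theorem}

The operations $\max(u,2u)$ and $|u|=\max(u,-u)$ fall under the second and third case. They can be rewritten with basic operations, but this duplicates the argument, and so may increase the size of a term exponentially.

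Call $\varphi\colon\Q\to\Q$ an \emph{$M$-fold map} if it maps each of $M$ pairwise disjoint closed intervals $I_a\subseteq[0,1]$ affinely onto $[0,1]$. Taking preimages, starting from the last index, shows that
\begin{equation}\label{eq:words}
\text{for all }a_1,\dots,a_l\text{ there is }x\in\Q\text{ with }\varphi^{i-1}(x)\in I_{a_i}\text{ for }1\leq i\leq l.
\end{equation}
Suppose that a function maps $M$ pairwise disjoint bounded closed intervals affinely onto the same interval of positive length. Then it becomes an $M$-fold map after composition with suitable affine maps on both sides.

\begin{lemma}\label{lem:fold}
Let $\sigma$ be a section of a continuous operation in $\Omega$.
\begin{enumerate}
\item If $\sigma$ is not monotone, then some $\Omega$-term with one occurrence of its variable defines a $2$-fold map.
\item If $\sigma$ is monotone and not a clamp, then for every $M$ one can compute an $\Omega$-term with three occurrences of its variable that defines an $M$-fold map, together with the intervals $I_a$.
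\end{enumerate}
\end{lemma}

\begin{proof}
Call two sloped pieces \emph{consecutive} if no sloped piece lies between them. By continuity, $\sigma$ has the same value $v$ at their facing endpoints.

In the first case, some two consecutive sloped pieces have slopes of opposite signs. Their images are open intervals with the endpoint $v$, on the same side of $v$. Take the two preimages of a closed interval of positive length that lies in both images.

In the second case, take any two consecutive sloped pieces $P<P'$. Their images have the endpoint $v$ and lie on opposite sides of it. The right endpoint $b$ of $P$ is a breakpoint with $\sigma(b)=v$.

We first construct compositions of $\sigma$ and affine maps with arbitrarily many breakpoints. Let $\tau$ be such a composition with $m\geq1$ breakpoints, starting with $\tau=\sigma$. Choose a point $a$ in a sloped piece of $\tau$, and put $A(u)=a+\lambda(u-v)$. For large $\lambda$, every breakpoint of $\tau$ lies in $A(\sigma(P\cup P'))$. Its preimage in $P\cup P'$ is then a breakpoint of $\tau\circ A\circ\sigma$. So is $b$, because $\tau\circ A$ is affine and non-constant near $v$. Hence $\tau\circ A\circ\sigma$ has at least $m+1$ breakpoints.

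Now let $\tau$ have at least $2M$ breakpoints. Choose a rational $\eta>0$ smaller than a third of the least distance between them, and put
\[
\Delta(u)=\tau(u-\eta)-2\tau(u)+\tau(u+\eta).
\]
Since $\tau$ is continuous, its slope changes by some $c_z\neq0$ at each breakpoint $z$, and
\[
\Delta(u)=c_z(u-z+\eta)\qquad\text{for }u\in[z-\eta,z].
\]
Choose $M$ breakpoints for which the $c_z$ have the same sign, and let $c$ be the least of their $|c_z|$. Each of the $M$ disjoint intervals $[z-\eta,z]$ contains a closed interval that is mapped affinely onto $[0,c\eta]$, by $\Delta$ if the sign is positive and by $-\Delta$ otherwise. All choices are effective.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The algorithms are those of Theorem~\ref{thm:main}. For hardness we use one variable $x$ and finite costs. The indicator of $u\in[a,b]$ is given by the term $\ite(\max(a-u,u-b),1,0)$.

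In the third case, we reduce from \textsc{3-Sat}. Let $\varphi$ be the $2$-fold map of Lemma~\ref{lem:fold}, with intervals $I_0,I_1$. The indicator $b_i(x)$ of $\varphi^{i-1}(x)\in I_1$ is a term of size $O(i)$. We use it as the value of the $i$-th Boolean variable. By (\ref{eq:words}), every truth assignment occurs for some $x$. To each clause we associate the minimum of $1-b_i$ over its positive literals and of $b_i$ over its negative literals. The sum of these cost functions has infimum $0$ if, and only if, the formula is satisfiable.

In the second case, we reduce from \textsc{Clique}, which is $\mathrm{W}[1]$-complete when parameterised by the size $k$ of the clique \cite{DF}. We may assume that the graph has an edge and, after adding isolated vertices, that its vertex set is $\{0,1\}^l$. Put $n=2^l$. Compute a $2^k$-fold map $\varphi$ by Lemma~\ref{lem:fold}, and index its intervals by $a\in\{0,1\}^k$. This takes time depending only on $k$.

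For $1\leq i\leq l$ and $1\leq j\leq k$, let $b_{ij}(x)\in\{0,1\}$ be the sum of the indicators of $\varphi^{i-1}(x)\in I_a$ over all $a$ with $a_j=1$. The variable occurs three times in $\varphi$, and $3^l\leq n^2$. So $b_{ij}$ is a term of size at most $g(k)n^2$ for a computable function $g$. Put $v_j(x)=(b_{1j}(x),\dots,b_{lj}(x))$. By (\ref{eq:words}), every $k$-tuple of vertices has the form $(v_1(x),\dots,v_k(x))$.

For $j<j'$, let $f_{jj'}(x)$ be the least Hamming distance between $(v_j(x),v_{j'}(x))$ and an ordered pair of adjacent vertices. This is a minimum of at most $n^2$ sums, each with $2l$ summands of the form $b_{ij}$, $1-b_{ij}$, $b_{ij'}$, or $1-b_{ij'}$. The infimum of $\sum_{j<j'}f_{jj'}$ is $0$ if, and only if, the graph has a clique of size $k$. The instance is constructed in time $g'(k)n^{O(1)}$ for a computable $g'$. A polynomial-time algorithm for $\vcsp(\Omega)$ would therefore place \textsc{Clique} in FPT.
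\end{proof}

\section{Conclusion and Future Work}

We have shown that PL VCSPs with a fixed number of variables remain tractable when the cost functions are arbitrarily nested terms, and we have identified the continuous operations that may occur in these terms.

Our exponent is linear in $d$, but we have not optimised its constant, and for explicitly listed cost functions we claim no speed-up over \cite{BMV}. It would be interesting to know whether terms in $\max$ and $+$ with $n$ affine leaves have only $O(n^d)$ linear regions for fixed $d$, as hyperplane arrangements do. A second question is to extend Theorem~\ref{thm:class} to discontinuous operations, for which Theorem~\ref{thm:main} already gives an upper bound. Finally, \cite{BMV} asks about piecewise polynomial cost functions. Corollary~\ref{cor:other} treats them, even in nested form, when the degree is fixed. We do not know whether the nested problem stays polynomial when the degree is part of the input, written in unary.

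\end{document}
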